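# A Sharp, Noise-Dependent Duality Gap for Sufficiently Accurate Model Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sufficiently Accurate model learning fits a dynamics model under expectation constraints by solving a parameterized, empirical dual problem. Existing bounds on the error of the resulting value require uniform convergence over the model class. This paper shows that, for well specified problems, the capacity of the class matters only through the process noise. For a deterministic system no capacity condition is needed. For noise of size $\sigma$ and a class of pseudo-dimension $V$, the usual term $\sqrt{V/N}$ becomes $\sigma\sqrt{V\log(e/\sigma)/N}$. A matching lower bound determines the worst-case gap, up to factors depending only on the state dimension, for every system with nonatomic inputs and every architecture containing the constant models. It yields a necessary and sufficient condition for the gap to vanish. An upper bound is also given for data from a single trajectory.

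## I. Introduction

A planner needs its dynamics model to be more accurate in some places than in others. Zhang, Paternain and Ribeiro [1] express such requirements as constraints on the learning problem. They approximate its value $P^\star$ by the value $D_N^\star$ of a dual problem built from a parameterized model and $N$ observed transitions. Their main theorem states that $|P^\star-D_N^\star|$ is asymptotically no larger than an approximation error, provided that the VC-entropy of the parameterization is $o(N)$.

Finite-sample versions are known in constrained learning [2]–[4]. They bound the gap by a multiplier norm times the sum of an approximation error and a uniform deviation over the class. Later work treats primal recovery [5] and pointwise constraints [6]. Most recently, Rahimi, Pougkakiotis and Kalogerias [7] stressed that strong duality calls for a large class while uniform convergence calls for a small one. They obtain convergence of the value by letting kernel balls grow slowly enough that their Rademacher complexity vanishes. All of these statistical bounds require small capacity, and they say nothing about a network large enough to interpolate arbitrary data.

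These bounds do not use a basic feature of model learning: the next state is nearly a function of the state and the input. This paper exploits that feature. We introduce a *noise complexity* $\mathfrak C_N$ and an in-sample approximation error $\epsilon_N$. For well specified problems with $K$ constraints and multipliers of norm at most $\Lambda$, we prove

$$\sup_{\text{losses}}\ \mathbb E|P^\star-D_N^\star|\ \asymp\ \Lambda\epsilon_N+\Lambda\min\Big\{1,\sqrt{\tfrac{\log 2K}{N}}\Big\}+\min\{1,\Lambda\mathfrak C_N\}.$$

The system and the architecture are fixed in this formula, and the losses need not be convex. The error $\epsilon_N$ never exceeds the approximation error of [1]. Up to a factor of the state dimension, $\mathfrak C_N$ exceeds neither the Rademacher complexity nor the mean size of the noise.

Several ingredients come from earlier work. Pointwise minimization of the Lagrangian and the use of Lyapunov's theorem follow [8], [4], [7]. The comparison argument in Lemma 2 is Maurer's [9], which extends that of Meir and Zhang [10]. Noise-dependent bounds for unconstrained learning are known for convex or smooth losses [11]–[13]. Martingale arguments are used to avoid mixing in [14], and randomizing over fine cells is a standard device for lower bounds [15]. Our contribution is the noise complexity and the two-sided description of the gap.

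Section II states the problem, and Section III presents its approximation and the main results. Sections IV and V prove the upper and lower bounds. Section VI treats trajectory data, and Section VII concludes.

## II. Sufficiently Accurate Model Learning

Write $z=(x_t,u_t)\in\mathcal Z\subseteq\mathbb R^{n+p}$ for the state and input, and $y=x_{t+1}\in\mathbb R^n$ for the next state. Transitions $s=(z,y)$ have distribution $\mathcal S_{\mathcal D}$, and we fix a version of the conditional law of $y$ given $z$. Let $f(z)$ be a measurable coordinatewise median of this law, and write

$$y=f(z)+w .$$

The system is *deterministic* if $w=0$ almost surely. Otherwise the noise may be state dependent, asymmetric and heavy tailed. Throughout, $\|\cdot\|$ is the maximum norm, $c,C$ are positive absolute constants, and the letter $\eta$ denotes independent uniform signs.

A model is a Borel map $\phi:\mathcal Z\to[0,1]^n$. For a uniformly bounded class, this range is only a normalization. Given a class $\Phi$ of models, the problem of [1] is

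$$P^\star=\inf_{\phi\in\Phi}\ \mathbb E\,\ell_0(s,\phi(z))\quad\text{s.t.}\quad \mathbb E\,\ell_k(s,\phi(z))\le0,\quad k=1,\dots,K. \tag{1}$$

Indicators of regions are absorbed into the Borel functions $\ell_k$. We abbreviate $\ell_k(s,\phi(z))$ as $\ell_k(\phi)$.

**Assumption 1.** For all $k,s,a,a'$, we have $|\ell_k(s,a)|\le L$ and $|\ell_k(s,a)-\ell_k(s,a')|\le L\|a-a'\|$.

This is the pointwise Lipschitz condition of [4]. It is stronger than the expectation-wise condition of [1], but both examples of [1] satisfy it on bounded state spaces.

We call a Borel function $\tau(s)\in[0,1]$ a *noise amplitude* if

$$|\ell_k(z,y,a)-\ell_k(z,f(z),a)|\le 2L\,\tau(s)\qquad\text{for all }k,s,a. \tag{2}$$

This imposes no restriction, since $\tau=\mathbb I\{w\ne0\}$ always qualifies. If the losses are $L$-Lipschitz in $y$, so does the *natural amplitude* $\tau=\min\{1,\|w\|\}$. If such losses are multiplied by indicators that depend on $y$, it suffices to raise $\tau$ to one on the transitions where the noise changes an indicator.

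For $\lambda\in\mathbb R^K_+$, define

$$h_\lambda=\ell_0+\sum_{k=1}^K\lambda_k\ell_k,\qquad L_\lambda=L(1+\|\lambda\|_1),\qquad q(\lambda)=\inf_{\phi\in\Phi}\mathbb E\,h_\lambda(\phi).$$

Weak duality gives $q\le P^\star$. As in [1], the multipliers are restricted to a compact set, here $\mathcal M=\{\lambda\ge0:\|\lambda\|_1\le\Lambda\}$ with $\Lambda\ge1$.

**Assumption 2.** There is $\lambda^\star\in\mathcal M$ with $q(\lambda^\star)=P^\star$.

The proof in [1] also relies on strong duality. We state it as an assumption because it does not follow from compactness of $\Phi$.

**Example 1 (A compact class with a gap).** Let $n=1$ and $y\equiv0$, and let both $\Phi$ and its parameterization consist of the constants. Take $\ell_0=\min\{2a,1\}$ and $\ell_1=\frac12-a$. Then $P^\star=1$. The population and empirical dual functions both equal $\min\{\lambda/2,1-\lambda/2\}$, whose maximum is $\frac12$. The gap is $\frac12$ for all $N$, although the approximation error is zero and the entropy is bounded.

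Put $L_\star=L_{\lambda^\star}$ and

$$\bar h(z,a)=\mathbb E[h_{\lambda^\star}(s,a)\mid z],\qquad \mu(z)=\min_{a\in[0,1]^n}\bar h(z,a),\qquad \Delta=P^\star-\mathbb E\,\mu(z)\ge0 .$$

The problem is *well specified* if $\Delta=0$. This holds in the usual settings where Lyapunov's theorem provides strong duality.

**Proposition 1.** Let Assumption 1 hold and let $z$ be nonatomic. Suppose that some model in $\Phi$ satisfies all constraints with margin $\kappa>0$, and that $\Lambda\ge2L/\kappa$. Suppose also that $\Phi$ contains either (a) all continuous models, or (b) a solution of (1) posed over all models. Then Assumption 2 holds with $\Delta=0$.

*Proof.* See Appendix A.

**Example 2 (Selective accuracy).** In [1, Example 1], the objective is the Euclidean prediction error, and the constraint bounds the same error on a set of state-input pairs. Suppose that $f\in\Phi$, that $w$ is bounded and symmetric given $z$, and that the problem is feasible. The function $a\mapsto\mathbb E[\|a-y\|_2\mid z]$ is convex and symmetric about $f(z)$, so $f$ minimizes both risks. The problem is therefore well specified with $\lambda^\star=0$.

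## III. Problem Approximation

Let $\Phi_\theta=\{\phi_\theta:\theta\in\Theta\}\subseteq\Phi$ be an architecture, which may depend on $N$. For measurability, assume that every member is a pointwise limit of members of a fixed countable subclass. This holds when $\Theta\subseteq\mathbb R^d$ and $\phi_\theta(z)$ is continuous in $\theta$. Let $\hat{\mathbb E}$ denote the average over independent samples $s_1,\dots,s_N$. The empirical dual problem is

$$D_N^\star=\max_{\lambda\in\mathcal M}q_N(\lambda),\qquad q_N(\lambda)=\inf_\theta\hat{\mathbb E}\,h_\lambda(\phi_\theta). \tag{3}$$

Following [1], the architecture is *$\epsilon$-universal* if each $\phi\in\Phi$ admits $\theta$ with $\mathbb E\|\phi(z)-\phi_\theta(z)\|\le\epsilon$. Let $\lambda^\star_{L\epsilon}$ maximize $q(\lambda)+L\epsilon\|\lambda\|_1$ over $\lambda\ge0$. Expressions containing it are read as $+\infty$ if there is no maximizer. We will only need approximation on the sample.

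**Definition 1.** The *in-sample approximation error* is

$$\epsilon_N=\sup_{\phi\in\Phi}\mathbb E\,X(\phi),\qquad X(\phi)=\inf_\theta\hat{\mathbb E}\|\phi(z)-\phi_\theta(z)\|.$$

Thus $\epsilon_N\le\epsilon$, and $\epsilon_N=0$ for an architecture that can interpolate any $N$ points.

To measure capacity, let $T(t)=\max\{0,1-|t|\}$. A *zigzag of scale* $r\in(0,1]$ is the random function

$$\zeta^r(a)=\frac r2\sum_{j=1}^n\sum_{m\ge0}\eta_{jm}\,T\Big(\frac{a_j}{r}-m\Big),\qquad a\in[0,1]^n,$$

and we set $\zeta^0=0$. Each coordinate contributes the linear interpolation of independent values $\pm r/2$ on a grid of spacing $r$.

**Definition 2.** Let $\tau_i=\tau(s_i)$. Given the sample, let the $\zeta_i^{\tau_i}$ be independent zigzags. The *noise complexity* is

$$\mathfrak C_N=\mathbb E\sup_\theta\frac1N\sum_{i=1}^N\zeta_i^{\tau_i}\big(\phi_\theta(z_i)\big).$$

For comparison, the Rademacher complexity on a set $B\subseteq\mathcal Z$ is

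$$\mathfrak R_N(B)=\mathbb E\sup_\theta\frac1N\sum_{i=1}^N\mathbb I_B(z_i)\,\boldsymbol\eta_i^\top\phi_\theta(z_i),$$

where the $\boldsymbol\eta_i$ are uniform on $\{\pm1\}^n$. We write $\mathfrak R_N=\mathfrak R_N(\mathcal Z)$.

**Theorem 1.** Let Assumptions 1 and 2 hold, let $\Phi_\theta$ be $\epsilon$-universal, and let $\tau$ be any noise amplitude. For $\alpha\in(0,1)$, put

$$A_N=L\min\big\{(1+\Lambda)\epsilon_N,\ (1+\|\lambda^\star_{L\epsilon}\|_1)\epsilon\big\},\qquad \delta_N=3\sqrt{\frac{\log((K+2)/\alpha)}{N}} .$$

With probability at least $1-\alpha$, both of the following hold:

$$D_N^\star-P^\star\le A_N+L(1+\Lambda)\delta_N, \tag{4}$$

$$P^\star-D_N^\star\le L_\star(32\,\mathfrak C_N+\delta_N)+\min\{\Delta,\ 2L_\star\mathfrak R_N\}. \tag{5}$$

*Proof.* See Section IV.

The last term of (5) vanishes for well specified problems. The remaining terms are then unavoidable, for each system and each architecture separately.

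**Theorem 2.** Fix $N,K\ge1$, $\Lambda\ge1$, $L>0$, a distribution $\mathcal S_{\mathcal D}$ under which $z$ is nonatomic, and classes $\Phi_\theta\subseteq\Phi$ containing the constant models. Let $\Gamma_N$ be the supremum of $\mathbb E|P^\star-D_N^\star|$ over all strictly feasible, well specified problems (1) that satisfy Assumptions 1 and 2 and have losses $L$-Lipschitz in $y$. Using the natural amplitude, put

$$G_N=\Lambda\epsilon_N+\Lambda\min\Big\{1,\sqrt{\tfrac{\log 2K}{N}}\Big\}+\min\{1,\Lambda\mathfrak C_N\}.$$

Then

$$c\,n^{-3}L\,G_N\le\Gamma_N\le CL\,G_N .$$

*Proof.* See Section V.

The next result makes $\mathfrak C_N$ explicit. Let $\sigma^2=\mathbb E\tau^2$, $\bar\tau(z)=\mathbb E[\tau\mid z]$ and $\mathcal Z_+=\{\bar\tau>0\}$. For the natural amplitude, $\mathcal Z_+$ is the region where the next state is random.

**Proposition 2.**

1. For every architecture, $\mathfrak C_N\le\frac n2\mathbb E\tau$.
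2. For every $\gamma>0$,
$$\frac{\mathfrak C_N}{n}\le\mathfrak R_N(\mathcal Z_+)\le\frac{4n}{\gamma}\mathfrak C_N+n\,\mathbb P(0<\bar\tau(z)<\gamma).$$
3. If $\sigma>0$ and each coordinate class of $\Phi_\theta$ has pseudo-dimension at most $V$, where $V\ge1$, then
$$\mathfrak C_N\le Cn\,\sigma\min\Big\{1,\sqrt{\tfrac{V\log(e/\sigma)}{N}}\Big\}.$$
For $n=1$ and $\tau\equiv\sigma$, this order is attained by the models that are constant on each of $V$ cells of equal probability.
4. If $z$ is nonatomic and $\Phi$ contains all continuous models, then $\mathfrak R_N\ge n(\frac12-\epsilon_N)$.

*Proof.* See Appendix C.

**Corollary 1.** In Theorem 2, fix the system, $K$, $\Lambda$ and $L$, and let the classes vary with $N$. Then $\Gamma_N\to0$ if and only if $\epsilon_N\to0$ and $\mathfrak R_N(\mathcal Z_+)\to0$.

*Proof.* Since $\mathbb P(0<\bar\tau<\gamma)\to0$ as $\gamma\to0$, part 2 shows that $\mathfrak C_N\to0$ exactly when $\mathfrak R_N(\mathcal Z_+)\to0$. Apply Theorem 2. ∎

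These results compare with earlier ones as follows. If the entropy of $\Phi_\theta$ is $o(N)$ at every scale, which is the classical condition for uniform convergence, then $\mathfrak R_N\to0$. Theorem 1 and part 2 then give the conclusion of [1, Theorem 1] for any $\Delta$, with the same threshold $L\epsilon(1+\|\lambda^\star_{L\epsilon}\|_1)$. For well specified problems, Corollary 1 shows that capacity must be controlled exactly where the system is noisy.

In particular, for a well specified deterministic problem and any architecture,

$$|P^\star-D_N^\star|\le L(1+\Lambda)(\epsilon_N+\delta_N)$$

with probability at least $1-\alpha$. This covers the class of all continuous models, which is the example of $\Phi$ suggested in [1]. By part 4, no architecture that is $\epsilon$-universal for that class with a fixed $\epsilon<\frac12$ has vanishing Rademacher complexity.

With noise, part 3 shows that on the order of $\sigma^2\log(e/\sigma)\,V/\delta^2$ samples make the capacity term smaller than $\delta$. Bounds based on the pseudo-dimension alone ask for $V/\delta^2$. The logarithm cannot be removed.

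## IV. Proof of Theorem 1

The two signs of the gap are treated separately. An overestimate is controlled by finitely many fixed models, and an underestimate by the single multiplier $\lambda^\star$. We use McDiarmid's inequality [16]: if changing one of $N$ independent variables changes $U$ by at most $b/N$, then each of $\pm(U-\mathbb EU)$ exceeds $t$ with probability at most $e^{-2Nt^2/b^2}$.

### A. Function Approximation Error

Since $q\le P^\star$, $\epsilon_N\le\epsilon$, and $\lambda^\star_{L\epsilon}$ maximizes $q(\lambda)+L_\lambda\epsilon$,

$$\max_{\lambda\in\mathcal M}\,[q(\lambda)+L_\lambda\epsilon_N]\le P^\star+A_N .$$

The expression $v_0+\sum_k\lambda_kv_k+L_\lambda\epsilon_N$ is affine in $v$ and in $\lambda\in\mathcal M$. Apply the minimax theorem with $v$ in the closed convex hull of the risk vectors $(\mathbb E\ell_k(\phi))_{k=0}^K$, $\phi\in\Phi$. For each $\gamma>0$, it gives finitely many $\phi_j\in\Phi$ and probability weights $\pi_j$ such that

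$$\max_{\lambda\in\mathcal M}\Big[\sum_j\pi_j\mathbb E\,h_\lambda(\phi_j)+L_\lambda\epsilon_N\Big]\le P^\star+A_N+\gamma. \tag{6}$$

These do not depend on the sample. Define

$$U_k=\sum_j\pi_j\big[\hat{\mathbb E}\,\ell_k(\phi_j)+L\,X(\phi_j)\big],\qquad k=0,\dots,K.$$

Assumption 1 gives $q_N(\lambda)\le\hat{\mathbb E}h_\lambda(\phi_j)+L_\lambda X(\phi_j)$ for each $j$. Averaging over $j$ gives $q_N(\lambda)\le U_0+\sum_k\lambda_kU_k$. Since $\mathbb EX(\phi_j)\le\epsilon_N$, (6) yields

$$D_N^\star\le P^\star+A_N+\gamma+(1+\Lambda)\max_{0\le k\le K}(U_k-\mathbb EU_k)_+ . \tag{7}$$

### B. Empirical Error

Write $\rho_r(a,a')=\min\{\|a-a'\|,r\}$. A random function is *symmetric* if it has the same law as its negative. The following two lemmas are proved in Appendix B.

**Lemma 1.** A zigzag is symmetric and satisfies $|\zeta^r|\le nr/2$. Moreover,

$$|\zeta^r(a)-\zeta^r(a')|\le n\,\rho_r(a,a'),\qquad \mathbb E|\zeta^r(a)-\zeta^r(a')|\ge\tfrac14\rho_r(a,a').$$

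**Lemma 2** (after [9]). Let $(Y_i)_{i\le N}$ and $(Y_i')_{i\le N}$ each be a sequence of independent, symmetric, uniformly bounded random functions on a countable set. Suppose that, almost surely,
$$|Y_i(t)-Y_i(t')|\le\mathbb E|Y'_i(t)-Y'_i(t')|\qquad\text{for all }i,t,t'.$$
Then $\mathbb E\sup_t\sum_iY_i(t)\le\mathbb E\sup_t\sum_iY_i'(t)$.

We always apply Lemma 2 conditionally on the sample, with $\theta$ as the index. Define

$$e_\theta(z)=\bar h(z,\phi_\theta(z))-\mu(z),\qquad W_N=\sup_\theta\hat{\mathbb E}\big[\bar h(z,\phi_\theta(z))-h_{\lambda^\star}(s,\phi_\theta(z))\big].$$

Adding and subtracting $\bar h$ and $\mu$ gives

$$D_N^\star\ge q_N(\lambda^\star)\ge\hat{\mathbb E}\mu+\inf_\theta\hat{\mathbb E}e_\theta-W_N. \tag{8}$$

The middle term is nonnegative because $e_\theta\ge0$ pointwise. This fact replaces uniform convergence when $\Delta=0$.

For general $\Delta$, Assumption 2 gives $\mathbb Ee_\theta\ge\Delta$. Symmetrization, followed by Lemma 2 with $Y_i=\eta_ie_\theta(z_i)$ and $Y_i'=L_\star\boldsymbol\eta_i^\top\phi_\theta(z_i)$, gives $\mathbb E\sup_\theta(\mathbb Ee_\theta-\hat{\mathbb E}e_\theta)\le2L_\star\mathfrak R_N$. Here we used $\mathbb E|\boldsymbol\eta^\top v|\ge\|v\|$. Therefore

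$$\mathbb E\inf_\theta\hat{\mathbb E}e_\theta\ge\Delta-\min\{\Delta,2L_\star\mathfrak R_N\}. \tag{9}$$

To bound $W_N$, put $\psi(s,a)=h_{\lambda^\star}(z,y,a)-h_{\lambda^\star}(z,f(z),a)$. Then $\bar h-h_{\lambda^\star}=\mathbb E[\psi\mid z]-\psi$. By (2) and Assumption 1,

$$|\psi(s,a)|\le2L_\star\tau(s),\qquad|\psi(s,a)-\psi(s,a')|\le4L_\star\,\rho_{\tau(s)}(a,a'). \tag{10}$$

The $y_i$ are independent given $z_1,\dots,z_N$, so we may symmetrize conditionally on the inputs. By (10) and Lemma 1, Lemma 2 applies with $Y_i'=16L_\star\zeta_i^{\tau_i}(\phi_\theta(z_i))$. Hence

$$\mathbb EW_N\le2\,\mathbb E\sup_\theta\frac1N\sum_i\eta_i\psi(s_i,\phi_\theta(z_i))\le32L_\star\mathfrak C_N .$$

Combining this with (8), (9) and $\mathbb E\mu=P^\star-\Delta$ gives

$$\mathbb E\,q_N(\lambda^\star)\ge P^\star-32L_\star\mathfrak C_N-\min\{\Delta,2L_\star\mathfrak R_N\}. \tag{11}$$

### C. Probabilistic Bound

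Changing one sample changes $U_k$ by at most $3L/N$. Thus $U_k-\mathbb EU_k>L\delta_N$ has probability at most $\alpha/(K+2)$. By (7), inequality (4) with $\gamma$ added to its right side fails with probability at most $(K+1)\alpha/(K+2)$. Letting $\gamma\downarrow0$ gives the same estimate for (4).

Changing one sample changes $q_N(\lambda^\star)$ by at most $2L_\star/N$. By (11), inequality (5) fails with probability at most $\alpha/(K+2)$. A union bound completes the proof. ∎

## V. Proof of Theorem 2

For the upper bound, integrate (4) and (5) over $\alpha$, with $\Delta=0$. The minima in $G_N$ come from the deterministic bounds $-2L\le D_N^\star-P^\star\le L(2+\Lambda)$.

For the lower bound, scale so that $L=1$. We give one family of problems for each term of $G_N$. Unused constraints are set to $\ell_k\equiv-1$, and their multipliers can be taken to be zero in (3).

### A. Function Approximation Error

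Fix $\phi\in\Phi$ and $\gamma\in(0,1)$. Take $\ell_0=0$ and $\ell_1=\|a-\phi(z)\|-\gamma$. The model $\phi$ is strictly feasible, $P^\star=0$, and the problem is well specified with $\lambda^\star=0$. Also $D_N^\star=\Lambda(X(\phi)-\gamma)_+$. Taking the supremum over $\phi$ and $\gamma$ gives

$$\Gamma_N\ge\Lambda\epsilon_N. \tag{12}$$

### B. Sampling Error

We use a standard estimate, proved in Appendix B.

**Lemma 3.** If $S_1,\dots,S_M$ are independent sums of $m$ independent signs, then $\mathbb E\max_k(S_k)_+\ge c\min\{m,\sqrt{m\log 2M}\}$.

Since $z$ is nonatomic, there are functions $\chi_1(z),\dots,\chi_K(z)$ that are independent uniform signs. Take $\ell_0=0$ and $\ell_k=(\chi_k(z)-\gamma)/2$. This problem is strictly feasible and well specified, with $P^\star=0$ and $D_N^\star=\frac\Lambda2\max_k(\hat{\mathbb E}\chi_k-\gamma)_+$. Letting $\gamma\downarrow0$ gives

$$\Gamma_N\ge c\Lambda\min\Big\{1,\sqrt{\tfrac{\log2K}{N}}\Big\}. \tag{13}$$

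### C. Noise Error

The main step is to turn the given noise into a fixed Lipschitz loss that has conditional mean zero and is as easy to overfit as the zigzags.

**Lemma 4.** There is a Borel function $g(s,a)$ such that:

- $|g|\le\frac12$, and $g$ is $\frac12$-Lipschitz in $a$ and $1$-Lipschitz in $y$;
- $\mathbb E[g(s,a)\mid z]=0$ for all $a$, and $g(s,\mathbf 1)=0$;
- $S=\sup_\theta\hat{\mathbb E}\,g(s,\phi_\theta(z))$ satisfies $\mathbb ES\ge\mathfrak C_N/(100n^3)$.

*Proof.* If $\mathfrak C_N=0$, take $g=0$. Otherwise we construct $g$ at random.

*Step 1: one zigzag for each size of the noise.* Let $b$ be the piecewise linear function that equals $1$ on $[\frac12,1]$, vanishes outside $(\frac14,2)$, and is linear in between. It is $4$-Lipschitz. For $\iota=(j,\omega,l)$ with $j\le n$, $\omega=\pm1$ and $l\in\{0,1,\dots\}$, let $\zeta_\iota$ be independent zigzags of scale $2^{-l}$. Define

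$$\beta_\iota(s)=b\big(2^l\min\{1,\omega w_j\}\big),\qquad \Xi(s,a)=\sum_\iota\beta_\iota(s)\,\zeta_\iota(a).$$

For each $s$ and $j$, at most three coefficients are nonzero. By Lemma 1, $|\Xi|\le\frac32n^2$ and $\Xi$ is $3n^2$-Lipschitz in $a$.

Each term has slope at most $4\cdot2^l\cdot n2^{-l}/2=2n$ in $w_j$. The sum of the terms with a given $j$ is locally finite away from $w_j=0$ and continuous at $0$, so it is $6n$-Lipschitz in $w_j$. Thus $\Xi$ is $6n^2$-Lipschitz in $y$.

Center $\Xi$ with the zigzags held fixed:

$$\xi(s,a)=\sum_\iota\big(\beta_\iota(s)-\mathbb E[\beta_\iota\mid z]\big)\zeta_\iota(a).$$

The series converges absolutely. We have $|\xi|\le3n^2$, and $\xi$ is $6n^2$-Lipschitz in each of $a$ and $y$. Every realization of

$$\tilde g(s,a)=\frac{\xi(s,a)-\xi(s,\mathbf 1)}{12n^2}$$

therefore has the first two properties.

*Step 2: comparison.* Fix $s$ with $\tau>0$. Choose $j,\omega$ with $\omega w_j=\|w\|$, and $l$ with $2^l\tau\in(\frac12,1]$. For this index, $\beta_\iota(s)=1$. Because $f$ is a median,

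$$\mathbb E[\beta_\iota\mid z]\le\mathbb P(\omega w_j>0\mid z)\le\tfrac12 .$$

Integrating out the other zigzags by Jensen's inequality, and using Lemma 1 with $2^{-l}\ge\tau$, gives

$$\mathbb E_\zeta|\xi(s,a)-\xi(s,a')|\ge\tfrac18\rho_\tau(a,a').$$

This is trivial when $\tau=0$. Let $\xi_1,\dots,\xi_N$ be independent copies of the symmetric function $\xi$. Apply Lemma 2 with $Y_i=\zeta_i^{\tau_i}(\phi_\theta(z_i))$ and $Y_i'=8n\,\xi_i(s_i,\phi_\theta(z_i))$. The terms $\xi_i(s_i,\mathbf 1)$ have mean zero and do not depend on $\theta$, so

$$\mathbb E\sup_\theta\frac1N\sum_i\tilde g_i(s_i,\phi_\theta(z_i))\ge\frac{\mathfrak C_N}{96n^3}. \tag{14}$$

*Step 3: a single loss.* Partition $\mathcal Z$ into $J$ cells of equal probability, and let $g$ be an independent copy of $\tilde g$ on each cell. The first two properties are preserved.

With probability at least $1-N^2/J$, the $z_i$ lie in distinct cells. Given such a sample, $S$ has the same law as the supremum in (14). Both always lie in $[0,\frac12]$, since $\mathbf 1\in\Phi_\theta$. Hence the average of $\mathbb ES$ over $g$ is at least $\mathfrak C_N/(96n^3)-N^2/J$. For large $J$, some realization has the third property. ∎

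Now let $v(a)=(2a_1-1)/4$, and take

$$\ell_0=-v(a),\qquad\ell_1=v(a)/\Lambda-g(s,a).$$

These losses satisfy Assumption 1 with $L=1$ and are $1$-Lipschitz in $y$. Since $g$ is conditionally centered, the population problem minimizes $-\mathbb Ev$ subject to $\mathbb Ev\le0$. The constant $\frac12\mathbf 1$ attains $P^\star=0$, and $\mathbf 0$ is strictly feasible. At $\lambda_1^\star=\Lambda$ we have $\bar h\equiv0$, so Assumption 2 holds with $\Delta=0$.

For $\lambda_1=t\Lambda$ with $t\in[0,1]$, the empirical Lagrangian is $-(1-t)\hat{\mathbb E}v-t\Lambda\hat{\mathbb E}g$. Using $|v|\le\frac14$, and then using the constant model $\mathbf 1$, we obtain

$$q_N(\lambda)\le\tfrac14(1-t)-t\Lambda S,\qquad q_N(\lambda)\le-\tfrac14(1-t).$$

Average these with weights $\frac14$ and $\frac34$. Since $S\ge0$, the result gives $D_N^\star\le-\frac18\min\{1,\Lambda S\}$.

One sample changes $S$ by at most $1/N$, so the Efron–Stein inequality [16] gives $\mathbb E|S-\mathbb ES|\le N^{-1/2}$. Therefore

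$$8\Gamma_N\ge\min\Big\{1,\frac{\Lambda\mathfrak C_N}{100n^3}\Big\}-\frac{\Lambda}{\sqrt N}.$$

By (13), $\Lambda/\sqrt N\le C\Gamma_N$. Hence $\Gamma_N\ge cn^{-3}\min\{1,\Lambda\mathfrak C_N\}$. Together with (12) and (13), this proves Theorem 2. ∎

## VI. Learning From a Single Trajectory

Transitions are often collected in closed loop, and inequality (8) does not require independence. Suppose that, given $s_1,\dots,s_{i-1}$ and $z_i$, the next state $y_i$ follows the conditional law of $y$ given $z=z_i$. Suppose also that every fixed Borel function $F$ with $|F|\le1$ satisfies

$$\mathbb E\big(\hat{\mathbb E}F-\mathbb E_{\mathcal S_{\mathcal D}}F\big)^2\le\nu_N^2 .$$

For a uniformly ergodic chain with stationary law $\mathcal S_{\mathcal D}$, one can take $\nu_N^2$ of the order of the mixing time divided by $N$. Let $\mathcal N(t)$ be the covering number of $\Phi_\theta$ at radius $t$ in the uniform norm.

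**Theorem 3.** Let Assumptions 1 and 2 hold with $\Delta=0$, let $\Phi_\theta$ be $\epsilon$-universal, and let $\tau\le\bar\sigma$. Then

$$\begin{aligned}\mathbb E|P^\star-D_N^\star|\le{}&L\epsilon\big(1+\min\{\Lambda,\|\lambda^\star_{L\epsilon}\|_1\}\big)+2L(1+\Lambda)\sqrt{K+1}\,\nu_N\\&+CL_\star\min\Big\{\bar\sigma,\ \frac1{\sqrt N}\int_0^{\bar\sigma}\sqrt{1+\log\mathcal N(t)}\,dt\Big\}.\end{aligned}$$

*Proof.* Choose the mixture in (6) with $\epsilon$ in place of $\epsilon_N$. Replace each $\phi_j$ by a fixed $\epsilon$-approximation $\phi_{\theta_j}$, and put $U_k=\sum_j\pi_j\hat{\mathbb E}\ell_k(\phi_{\theta_j})$. Again $q_N(\lambda)\le U_0+\sum_k\lambda_kU_k$. The $U_k$ are averages of $K+1$ fixed functions bounded by $L$. Their largest deviation from the population values thus has mean at most $L\sqrt{K+1}\,\nu_N$. Letting $\gamma\downarrow0$ bounds $\mathbb E(D_N^\star-P^\star)_+$ by the first term plus half of the second.

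By (8) and $|\mu|\le L_\star$, we have $\mathbb E(P^\star-D_N^\star)_+\le L_\star\nu_N+\mathbb E|W_N|$. For each $\theta$, the summands defining $W_N$ are martingale differences. By (10) they are bounded by $4L_\star\bar\sigma$, which gives the first entry of the minimum.

For two models, these summands differ by at most $8L_\star\min\{\sup_z\|\phi_\theta(z)-\phi_{\theta'}(z)\|,\bar\sigma\}$. By the Azuma–Hoeffding inequality, the averages have sub-Gaussian increments for this distance divided by $\sqrt N$. The average for one fixed model has mean absolute value at most $4L_\star\bar\sigma/\sqrt N$. Dudley's entropy integral [16] now gives the second entry. ∎

The mixing time enters only through $\nu_N$ and does not multiply the capacity term.

## VII. Conclusion

For well specified problems, the worst-case surrogate duality gap consists of in-sample approximation error, sampling error, and overfitting of the process noise. Only the last grows with the architecture, and it is absent for deterministic systems.

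Like the main theorem of [1], these results concern the optimal value. They do not assert that an arbitrary interpolating model predicts well away from the data. The optimal dependence on $n$ in Theorem 2 remains open, as do matching lower bounds for misspecified problems and for trajectories.

## Appendix A: Proof of Proposition 1

For two models $\phi,\phi'$, the vector measure $B\mapsto\big(\mathbb E[\mathbb I_B(z)(\ell_k(\phi)-\ell_k(\phi'))]\big)_{k=0}^K$ is nonatomic. By Lyapunov's theorem, its range is convex. Using $\phi$ on a suitable $B$ and $\phi'$ elsewhere therefore realizes any convex combination of their risk vectors. So the risk vectors of all models form a convex set.

Let $P_{\rm all}$ be the value of (1) over all models. Convex duality under Slater's condition gives $\lambda^\star\ge0$ with $\inf_\phi\mathbb Eh_{\lambda^\star}(\phi)=P_{\rm all}$, where the infimum is over all models. Evaluating at the strictly feasible model gives $-L\le L-\kappa\|\lambda^\star\|_1$, so $\lambda^\star\in\mathcal M$.

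The infimum equals $\mathbb E\mu$, since one can minimize $\bar h(z,\cdot)$ measurably over an arbitrarily fine finite grid. Thus $P_{\rm all}=\mathbb E\mu\le q(\lambda^\star)\le P^\star$, and it remains to show that $P^\star\le P_{\rm all}$.

In case (b) this is immediate. In case (a), convexity provides strictly feasible models whose objective is arbitrarily close to $P_{\rm all}$. These can be approximated in $L^1$ by continuous models, and the risks are $L^1$-continuous by Assumption 1. ∎

## Appendix B: Proofs of Lemmas 1–3

*Lemma 1.* Symmetry is clear. Each of the $n$ coordinate summands is $1$-Lipschitz with values in $[-r/2,r/2]$, which gives the upper bounds.

For the lower bound, Jensen's inequality gives $\mathbb E|\sum_mc_m\eta_m|\ge\max_m|c_m|$. It therefore suffices to show, for $0\le t<t'$, that

$$\max_m|T(t-m)-T(t'-m)|\ge\tfrac12\min\{t'-t,1\}.$$

Let $m=\lfloor t\rfloor$. If $t'\le m+1$, the difference at index $m$ is $t'-t$. If $m+1<t'\le m+2$, the absolute differences at $m$ and $m+2$ sum to $t'-t$. If $t'>m+2$, those at $m$ and $m+1$ sum to $1$. ∎

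*Lemma 2.* By symmetry we may replace $Y_i$ by $\eta_iY_i$ and condition on all the $Y_i$. For any bounded function $F$,

$$\begin{aligned}2\,\mathbb E_{\eta_i}\sup_t[F+\eta_iY_i](t)&=\sup_{t,t'}\big[F(t)+F(t')+Y_i(t)-Y_i(t')\big]\\&\le\mathbb E\sup_{t,t'}\big[F(t)+F(t')+|Y'_i(t)-Y'_i(t')|\big].\end{aligned}$$

Exchanging $t$ and $t'$ shows that the absolute value can be dropped. The right side is then $\mathbb E\sup(F+Y_i')+\mathbb E\sup(F-Y_i')=2\,\mathbb E\sup(F+Y_i')$. Replace the summands one at a time, taking $F$ to be the sum of the others. ∎

*Lemma 3.* A sum of $k$ signs has fourth moment at most $3k^2$. By the Paley–Zygmund inequality and symmetry, it is at least $\sqrt k/2$ with probability at least $3/32>1/11$.

Split each sum into $Q=\min\{m,1+\lfloor\log_{11}M\rfloor\}$ blocks of length at least $m/(2Q)$. Each sum is then at least $\sqrt{mQ/8}$ with probability at least $11^{-Q}\ge1/(11M)$. The maximum reaches this level with probability at least $1-e^{-1/11}$. ∎

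## Appendix C: Proof of Proposition 2

*Part 1.* This follows from $|\zeta^r|\le nr/2$.

*Part 2.* Almost surely, $\tau_i=0$ when $z_i\notin\mathcal Z_+$. The left inequality is therefore Lemma 2 with $Y_i=\zeta_i^{\tau_i}(\phi_\theta(z_i))$ and $Y_i'=n\,\mathbb I_{\mathcal Z_+}(z_i)\boldsymbol\eta_i^\top\phi_\theta(z_i)$.

For the right inequality, note that $|\tau_i\boldsymbol\eta_i^\top(a-a')|\le n\rho_{\tau_i}(a,a')$. Lemmas 1 and 2 give

$$\mathbb E\sup_\theta\frac1N\sum_i\tau_i\,\boldsymbol\eta_i^\top\phi_\theta(z_i)\le4n\,\mathfrak C_N .$$

Given the inputs, the expected supremum over the signs is convex in the coefficients $(\tau_i)$ and even in each of them. Hence it does not increase when $\tau_i$ is replaced by $\bar\tau(z_i)$, by Jensen's inequality, and then by the smaller $\gamma\,\mathbb I\{\bar\tau(z_i)\ge\gamma\}$. The remaining points of $\mathcal Z_+$ contribute at most $n\,\mathbb P(0<\bar\tau<\gamma)$ to $\mathfrak R_N(\mathcal Z_+)$.

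*Part 3.* Bound the supremum in $\mathfrak C_N$ by the sum of the $n$ coordinate suprema. In each, insert independent signs and condition on the sample and the zigzags. This gives the Rademacher average of a set of vectors of normalized Euclidean norm at most $\hat\sigma=(\hat{\mathbb E}\tau^2)^{1/2}$.

That set is a $1$-Lipschitz image of the coordinate class. By Haussler's bound [17], a $[0,1]$-valued class of pseudo-dimension $V$ has $L^2$ covering numbers at most $(e/t)^{CV}$ for $t\le1$, under any probability measure. Dudley's integral then bounds the average by

$$C\sqrt{V/N}\int_0^{\hat\sigma}\sqrt{\log(e/t)}\,dt .$$

The integral is concave and increasing in $\hat\sigma$, and $\mathbb E\hat\sigma\le\sigma$. Its mean is thus at most $C\sigma\sqrt{\log(e/\sigma)}$. Together with part 1, this proves the upper bound.

For the example, put $H=\log(2\lfloor1/\sigma\rfloor)$, which is of order $\log(e/\sigma)$. On a cell containing $N_1$ samples, restrict the value of the model to the $\lfloor1/\sigma\rfloor+1$ grid points. The corresponding zigzag sums are $\sigma/2$ times independent sums of $N_1$ signs. Replace one of them by its mean, zero, using Jensen's inequality, and apply Lemma 3. This gives

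$$\mathfrak C_N\ge\frac{c\sigma V}{N}\,\mathbb E\bigg[N_1\sqrt{\frac{H}{H+N_1}}\bigg]=c\sigma\,\mathbb E\sqrt{\frac H{H+1+N_1'}}\ge c\sigma\sqrt{\frac{H}{H+1+N/V}},$$

where $N_1\sim\mathrm{Bin}(N,1/V)$ and $N_1'\sim\mathrm{Bin}(N-1,1/V)$. The last step is Jensen's inequality, and the result has the claimed order.

*Part 4.* The map $\phi\mapsto\mathbb EX(\phi)$ is $L^1$-continuous, so $\mathbb EX(\phi)\le\epsilon_N$ for every model. Let $\phi$ take independent uniform values in $\{0,1\}^n$ on $J$ cells of equal probability, and put $\boldsymbol\omega_i=2\phi(z_i)-\mathbf 1$. Then

$$\sup_\theta\frac1N\sum_i\boldsymbol\omega_i^\top\phi_\theta(z_i)\ge\frac1N\sum_i\boldsymbol\omega_i^\top\phi(z_i)-nX(\phi).$$

The right side has mean at least $n/2-n\epsilon_N$. Given inputs in distinct cells, the $\boldsymbol\omega_i$ are independent uniform sign vectors. The mean of the left side therefore tends to $\mathfrak R_N$ as $J\to\infty$. ∎
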